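\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oR}{\overline{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\GL}{\Gamma^{\mathrm{Lip}}}
\newcommand{\GA}{\Gamma^{\mathrm{all}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\mainmatter

\title{On Which Compact Metric Spaces Can Bandits\\
Do without the Lipschitz Constant?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study stochastic bandits with rewards in $[0,1]$ whose arms form a known
compact metric space of diameter $1$, with packing numbers $N(r)$. We determine
when a strategy that is not told the Lipschitz constant can match, up to a
constant factor and at all horizons, the minimax regret for a known constant.
This is possible if and only if the space is finite or there is $c \in (0,1)$
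such that $N(cr) \geq N(r)/r$ for all $r \in (0,1]$. In these cases one strategy
is minimax optimal, up to a constant, for all concave moduli of continuity at
once. Thus adaptation is free on $\prod_i [0,2^{-i}]$ with the supremum norm, but
not on $\prod_i [0,1/i!]$. For every space and every horizon $T$ we also compute
the price of adaptation, as a ratio to the minimax regret, within a factor of
order $\sqrt{\log(2T)}$. On $[0,1]^d$ with the supremum norm, the price is
$T^{1/((d+2)(d+3))}$ up to universal constants. Its largest value over all spaces
is of order $T^{1/6}$.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a player repeatedly picks an arm and receives a
random reward, whose distribution depends on the arm and is unknown. The player is
judged by the \emph{regret}: the expected loss, over $T$ rounds, with respect to
always picking a best arm. When there are infinitely many arms, only a few of them
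can be tried, and some regularity of the mean-payoff function $f$ must account for
the others.
\smallskip

\noindent
\textbf{Lipschitz bandits and their tuning.}
The usual assumption is that the arms form a metric space on which $f$ is
$L$--Lipschitz \cite{Agr95,Kle04,BMSS11,KSU19}. On $[0,1]^d$, a grid whose step
depends on $L$ gives the minimax order $L^{d/(d+2)} \, T^{(d+1)/(d+2)}$. Bubeck,
Stoltz and Yu~\cite{BSY11} asked for the same performance from a strategy that is
not told $L$. They estimate $L$ first, and their guarantee covers twice
differentiable functions, with an additional term that depends on a bound on the
Hessian. They suggested that this restriction might come only from the analysis,
and they left H{\"o}lder classes for future work. A bounded Hessian, or a known
upper bound on $L$, is still assumed in recent papers (see \cite{PZC26} and
\cite{PP26}, respectively).
\smallskip

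\noindent
\textbf{An obstruction on the cube.}
It is now known that on the cube some restriction is needed.
\begin{itemize}
\item Locatelli and Carpentier~\cite{LC18} showed that no strategy attains the
minimax rates for two different H{\"o}lder exponents.
\item Krishnamurthy, Langford, Slivkins and Zhang~\cite{KLSZ19} obtained a Pareto
frontier of bounds for an unknown $L \geq 1$. On $[0,1]$, one of its points is
$\sqrt{L} \, T^{2/3}$, up to logarithms, in place of $L^{1/3} \, T^{2/3}$.
\item Hadiji~\cite{Had19} identified the admissible rates when both the exponent
and the constant are unknown, and attained them up to a factor $(\log T)^{3/2}$.
\end{itemize}

\noindent
\textbf{How much of this is due to the cube?}
On a finite set of arms, ignoring $L$ costs a factor that does not grow with $T$.
In view of the results above, one could expect the cost to be unbounded on every
infinite compact space, and to be higher on larger spaces. Both guesses are wrong.

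Kleinberg, Slivkins and Upfal~\cite{KSU19} classified metric spaces by the regret
rates they allow when the Lipschitz constant is known. We classify them by the
\emph{price of adaptation}. This is the smallest factor within which one strategy
can match the minimax regret for all values of $L$ simultaneously. We know of no
earlier example of an infinite compact space on which this price stays bounded.
\smallskip

\noindent
\textbf{Our contributions.}
Rewards lie in $[0,1]$. The arm space is compact, known to the player, and
normalized to have diameter $1$. Its packing numbers are denoted by $N(r)$.

Our main result (Theorem~\ref{th:main}) says exactly where the goal
of~\cite{BSY11} can be met with no further assumption on $f$. The price is bounded
in $T$ if and only if the space is finite or, for some $c \in (0,1)$,
\begin{equation}
\label{eq:cond}
N(cr) \geq \frac{N(r)}{r} \qquad \mbox{for all } r \in (0,1]\,.
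\end{equation}
In these cases a single strategy, which does not know $T$, adapts to every concave
modulus of continuity, and in particular to all H{\"o}lder exponents in $(0,1]$
and all constants. In the other cases the price is unbounded even if the player
knows $T$ and has only two values of $L$ to deal with. For a product of infinitely
many intervals under the supremum norm, \eqref{eq:cond} means that their lengths
decrease at most exponentially fast (Corollary~\ref{cor:brick}).

The condition can be understood as follows. A player who explores a $cr$--net
accepts a loss of $\sqrt{N(cr)/T}$ per round. To compete with this player up to a
constant, it is enough to test the points of an $r$--net at that precision. This
takes about $T N(r)/N(cr)$ rounds. Under~\eqref{eq:cond} this is a fraction $r$ of
the horizon, which is little enough to be wasted if $f$ turns out to be smoother.

The characterization follows from a bound valid for every space and every horizon
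(Theorem~\ref{th:general}). We define a number $G_T$ from the packing numbers
alone and show that, up to universal constants, the price lies between $G_T$ and
$\min \{ G_T^7, \, G_T \sqrt{\log(2T)} \}$. We do not close this gap in general,
but we do in two cases (Theorem~\ref{th:rates}). When $N(r)$ is of order $r^{-d}$,
the price is of order $T^{1/((d+2)(d+3))}$, an exponent that \emph{decreases} with
$d$. The largest price over all spaces is of order $T^{1/6}$, and a convergent
sequence on the line attains it up to a logarithmic factor. (On $[0,1]$ and for
$L \geq 1$, the upper bound $T^{1/12}$ can be derived from~\cite{Had19} up to
logarithms. On cubes we add matching bounds with no logarithm and with constants
free of $d$.)
\smallskip

\noindent
\textbf{Links with unbalanced regret bounds.}
Our two probabilistic tools are adapted from earlier work. The lower bound hides a
narrow peak in a region that looks suboptimal, as in \cite{LC18,KLSZ19,Had19}. The
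strategy subtracts an arm-dependent handicap from an optimistic index, an idea due
to Lattimore~\cite{Lat15}. What is new is the choice of the handicaps from the
geometry, the inequality on packing numbers at which the two bounds meet, and the
fact that on an infinite space this inequality forces~\eqref{eq:cond}.
\smallskip

\noindent
\textbf{Outline of the paper.}
Section~\ref{sec:set} defines the price and the number $G_T$.
Section~\ref{sec:lower} shows what a small price implies for the arm space.
Section~\ref{sec:upper} describes our strategy and then states and proves the
three theorems. Numerical constants are not optimized.

\section{Setting and notation}
\label{sec:set}

Let $(\cX,\ell)$ be a compact metric space of diameter $1$. A subset is
$r$--separated if its distinct points are at distance strictly larger than $r$.
It is an $r$--net if every point of $\cX$ is at distance at most $r$ from it. We
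denote by $N(r)$ the largest size of an $r$--separated set; an $r$--separated set
of that size is an $r$--net. The function $N$ is nonincreasing, with $N(r) \geq 2$
for $r < 1$ and $N(r) = 1$ for $1 \leq r \leq +\infty$. It is unbounded if and
only if $\cX$ is infinite.

An environment assigns to each $x \in \cX$, in a measurable way, a distribution on
$[0,1]$ with mean $f(x)$. At round $t$, a possibly randomized strategy picks
$I_t \in \cX$ on the basis of the past and observes a fresh draw from the
distribution of $I_t$. With $f^\star = \max f$, the expected regret is
\[
\oR_T = \oR_T(f) = \E \left[ \sum_{t=1}^T \bigl( f^\star - f(I_t) \bigr) \right].
\]

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,1]$ with $\omega(0) = 0 < \omega(1)$. The class $\cF_\omega$ consists of the
environments with $|f(x)-f(y)| \leq \omega\bigl(\ell(x,y)\bigr)$ for all $x,y$.
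When $\omega(r) = Lr$ we write $L$ in place of $\omega$, as in $\cF_L$. We put
$D = D_\omega = \min\{1,\omega(1)\}$. Two mean payoffs differ by at most $D$, so
that every strategy has $\oR_T \leq DT$ on $\cF_\omega$. By concavity,
$\omega(r)/r$ is nonincreasing; in particular $Dr \leq \omega(r)$.

\subsection{The minimax regret when the modulus is known}

Let $V_T(\omega) = \inf \sup_{\cF_\omega} \oR_T$, the infimum being over all
strategies. For $s \in (0,1]$ we define
\[
\Phi_T(\omega,s) = T \omega(s) + \sqrt{T N(s)}
\qquad \mbox{and} \qquad
\varphi_T(\omega) = \min \Bigl\{ DT, \ \inf_{0 < s \leq 1} \Phi_T(\omega,s) \Bigr\}.
\]
The next statement comes from the standard arguments of \cite{Kle04,BMSS11}. Since
we need constants that depend neither on $\cX$ nor on $\omega$, we prove it in
Appendix~\ref{sec:app}.

\begin{theorem}
\label{th:known}
For all $T \geq 1$ and all moduli $\omega$,
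\[
\varphi_T(\omega)/128 \leq V_T(\omega) \leq 3 \, \varphi_T(\omega)\,.
\]
\end{theorem}

\subsection{The price of adaptation and its geometric counterpart}

A strategy is \emph{$C$--competitive} on $\cF_\omega$ at horizon $T$ if
$\sup_{\cF_\omega} \oR_T \leq C \, V_T(\omega)$. The price $\GL_T$ is the infimum
of the numbers $C$ such that some strategy, which may depend on $\cX$ and $T$, is
$C$--competitive on $\cF_L$ for all $L > 0$. The price $\GA_T$ is defined in the
same way with all moduli. Thus $1 \leq \GL_T \leq \GA_T$.

\begin{definition}
A number $g \geq 2$ is \emph{affordable} at horizon $T$ if
\begin{equation}
\label{eq:aff}
N(gs) \leq g^3 \, u \, N(s) + g^2 \sqrt{N(s) \, N(u)}
\end{equation}
for all $s,u \in (0,1]$ such that $g^2 N(s) \leq T$. We denote by $G_T$ the
infimum of the numbers that are affordable at horizon $T$.
\end{definition}

Inequality~\eqref{eq:aff} always holds when $gs \geq 1$. Any $g \geq 2$ with
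$g^2 > T$ is affordable, and any number larger than an affordable one is
affordable. Hence $G_T$ is finite and every $g > G_T$ is affordable.

\section{What adaptation requires from the arm space}
\label{sec:lower}

\subsection{A lower bound for two Lipschitz constants}

We start with the change-of-measure argument of~\cite{ACFS02}, in a form that will
also serve for Theorem~\ref{th:known}.

\begin{lemma}
\label{lm:needle}
Let $h > 0$, let $U_1,\ldots,U_K$ be disjoint open sets, and consider Bernoulli
environments with continuous means $f_0,\ldots,f_K : \cX \to [1/4,3/4]$. Assume,
for each $k \geq 1$, that $|f_k - f_0| \leq 2h$ on $U_k$ and that
$f_k = f_0 \leq f_k^\star - h$ outside $U_k$. Let $\tau$ be the expected number of
pulls of a given strategy in $U_1 \cup \dots \cup U_K$ under $f_0$. Then
\[
\max_{1 \leq k \leq K} \oR_T(f_k) \geq
hT \left( 1 - \frac{\tau}{KT} - 4h \sqrt{\frac{\tau}{K}} \, \right).
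\]
\end{lemma}

\begin{proof}
Let $T_k$ be the number of pulls in $U_k$, and choose $k$ with
$\E_0[T_k] \leq \tau/K$. The Kullback--Leibler divergence between Bernoulli
distributions with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By the chain
rule, the divergence between the laws of the history under $f_0$ and under $f_k$
is thus at most $(64/3) \, h^2 \tau/K$. Pinsker's inequality gives
$\E_k[T_k] \leq \tau/K + 4hT\sqrt{\tau/K}$. Finally,
$\oR_T(f_k) \geq h \bigl( T - \E_k[T_k] \bigr)$.
\qed
\end{proof}

\begin{lemma}
\label{lm:two}
For all $a,r \in (0,1]$, every strategy satisfies
\[
\sup_{\cF_a} \oR_T \geq \frac{N(r)}{64 \, a}
\qquad \mbox{or} \qquad
\sup_{\cF_{a/r}} \oR_T \geq \frac{aT}{32}\,.
\]
\end{lemma}

\begin{proof}
Take two points at distance $1$ and an $r$--separated set of size $N(r)$. Each
point of this set is at distance at least $1/2$ from one of the two points. So
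there are a point $z$ and $r$--separated points $y_1,\ldots,y_K$, with
$K \geq N(r)/2$, such that $\ell(y_k,z) \geq 1/2$ for all $k$. The open balls
$U_k$ with centers $y_k$ and radius $r/4$ are disjoint and lie at distance at
least $1/4$ from $z$. With $h = a/8$, define
\[
f_0(x) = \frac12 - h \min \bigl\{ 1, \, 4\ell(x,z) \bigr\},
\qquad
f_k(x) = \max \left\{ f_0(x), \ \frac12 + h - \frac{8h}{r} \, \ell(x,y_k) \right\}.
\]
The function $f_0$ is $a$--Lipschitz, and all of $f_0,\ldots,f_K$ are
$(a/r)$--Lipschitz. They satisfy the assumptions of Lemma~\ref{lm:needle}. Since
$f_0 = f_0^\star - h$ on each $U_k$, we have $\oR_T(f_0) \geq h\tau$.

Suppose that both inequalities fail. Applied to $f_0$, this gives
\[
h\tau < \frac{N(r)}{512 \, h} \leq \frac{K}{256 \, h}
\qquad \mbox{and} \qquad
h\tau < \frac{hT}{4}\,.
\]
Hence $4h\sqrt{\tau/K} < 1/4$ and $\tau/(KT) < 1/4$. By Lemma~\ref{lm:needle},
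some $f_k$ has regret at least $hT/2 = aT/16$, a contradiction.
\qed
\end{proof}

\begin{corollary}
\label{cor:two}
Let $g \geq 2$ and $0 < s < 1/g$ be such that $a = g\sqrt{N(s)/T}$ is at most $1$.
If some strategy is $(g/200)$--competitive at horizon $T$ on both $\cF_a$ and
$\cF_{a/(gs)}$, then \eqref{eq:aff} holds for this $s$ and all $u \in (0,1]$.
\end{corollary}

\begin{proof}
Let $r = gs$. Both terms of $\Phi_T(a/r,s)$ equal $aT/g$. By
Theorem~\ref{th:known}, the regret on $\cF_{a/r}$ is therefore at most
$6aT/200 < aT/32$. So the first inequality of Lemma~\ref{lm:two} holds, and
Theorem~\ref{th:known} gives
\[
N(gs) \leq 64 \, a \cdot \frac{3g}{200} \, \Phi_T(a,u)
\leq g \Bigl( a^2 T u + a \sqrt{T N(u)} \Bigr).
\]
Substituting $a^2 T = g^2 N(s)$ yields~\eqref{eq:aff}.
\qed
\end{proof}

\subsection{Packing numbers that grow must grow faster and faster}

Inequality~\eqref{eq:aff} improves itself: the growth of $N$ at past scales forces
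a larger growth at the next one. Given $g \geq 2$, we put, for integers
$j \geq 0$,
\[
N_j = N(g^{-j}), \qquad
W_j = \sup_{0 < u \leq 1} \min \left\{ \frac1u, \, \frac{N_j}{N(u)} \right\},
\qquad
j_0 = \inf \{ j : W_j \geq g^7 \}\,.
\]
The sequence $(W_j)$ is nondecreasing and $W_0 = 1$, so that
$1 \leq j_0 \leq +\infty$.

\begin{lemma}
\label{lm:growth}
Let $g$ be affordable at horizon $T$ and let $j$ satisfy $g^2 N_{j+1} \leq T$.
Then $N_{j+1} \geq g^{-6} \, W_j N_j$. If moreover $j \geq j_0$, then
$W_j \geq g^{(j-j_0)/2}$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:aff} with $s = g^{-j-1}$. One of the two terms on its right-hand
side is at least $N_j/2$. Hence, for every $u \in (0,1]$,
\[
N_{j+1} \geq N_j \min \left\{ \frac{1}{2 g^3 u}, \ \frac{N_j}{4 g^4 N(u)} \right\}.
\]
As $2g^3 \leq 4g^4 \leq g^6$, the first claim follows.

Now let $j \geq j_0$. The first claim also applies to all smaller indices, so
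$N_{i+1} \geq g N_i$ for $j_0 \leq i \leq j$. Take
$i = j_0 + \lfloor (j-j_0)/2 \rfloor$ and $u = g^{-i}$ in the definition of $W_j$.
This gives $W_j \geq \min \{ g^i, g^{j-i} \}$, and both exponents are at least
$(j-j_0)/2$.
\qed
\end{proof}

\section{Adapting to an unknown modulus}
\label{sec:upper}

\subsection{A preliminary result on finitely many arms}

Consider finitely many arms with rewards in $[0,1]$ and means $\mu_k$. Each arm is
given a \emph{handicap} $h_k \in (0,1]$. Let $\wh{\mu}_{k,m}$ be the average of
the first $m$ rewards of arm $k$. After $m$ pulls of this arm, its index is
\begin{equation}
\label{eq:index}
\wh{\mu}_{k,m} + \frac{1}{m \, h_k} - h_k\,,
\end{equation}
with the value $+\infty$ when $m = 0$. At each round, an arm with the largest
index is pulled.

This is a variant of Unbalanced MOSS, and the proof below follows the plan
of~\cite{Lat15}. A bonus proportional to $1/m$, as used for another purpose
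in~\cite{SZZ22}, shortens it. The term $D/h_k^2$ matters to us because it makes
exploration cheap when the environment is nearly flat.

\begin{lemma}
\label{lm:index}
Assume that any two means differ by at most $D \leq 1$. For every arm $i$, the
index rule~\eqref{eq:index}, which does not depend on $D$, ensures that
\[
\E \left[ \sum_{t=1}^T (\mu_i - \mu_{I_t}) \right]
\leq 3 \, T h_i + 9 \sum_k \min \left\{ \frac{1}{h_k}, \, \frac{D}{h_k^2} \right\}.
\]
\end{lemma}

\begin{proof}
We may assume that an i.i.d.\ sequence of rewards is drawn in advance for each
arm. Let
\[
Z = \sup_{m \geq 1} \left( \mu_i - \wh{\mu}_{i,m} - \frac{1}{m \, h_i} \right)_{\!+}.
\]
For $z > 0$, Hoeffding's lemma shows that
$\exp \bigl( 8zm (\mu_i - \wh{\mu}_{i,m} - z) \bigr)$ is a supermartingale in $m$
started at $1$. If $Z > z$, it exceeds $e^{8z/h_i}$ at some time. By the maximal
inequality, $\Prob(Z > z) \leq e^{-8z/h_i}$, and so $\E[Z] \leq h_i/8$.

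Put $\Delta_k = \mu_i - \mu_k$. The pulls of arms with $\Delta_k \leq 2(Z+h_i)$
contribute at most $2T(Z+h_i)$, whose expectation is less than $3Th_i$.

Now fix $k$ with $\Delta_k > 0$ and put $\delta_k = h_k + \Delta_k/2$. The index
of arm $i$ is always at least $\mu_i - Z - h_i$. So, on the event
$\Delta_k > 2(Z+h_i)$, arm $k$ can be pulled again after $m \geq 1$ pulls only if
\[
\wh{\mu}_{k,m} - \mu_k \geq \delta_k - \frac{1}{m \, h_k}\,.
\]
When $m \geq 2/(h_k\delta_k)$, this inequality has probability at most
$e^{-m\delta_k^2/2}$, by Hoeffding's inequality. The expected number of integers
$m \geq 1$ that satisfy it is thus at most
$2/(h_k\delta_k) + 2/\delta_k^2 \leq 4/(h_k\delta_k)$. Counting the first pull as
well, the remaining contribution of arm $k$ is at most
\[
\Delta_k + \frac{4\Delta_k}{h_k \delta_k}
\leq D + \min \left\{ \frac{8}{h_k}, \, \frac{4D}{h_k^2} \right\}
\leq 9 \min \left\{ \frac{1}{h_k}, \, \frac{D}{h_k^2} \right\},
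\]
where the last step uses $D \leq 1$ and $h_k \leq 1$.
\qed
\end{proof}

\subsection{A strategy with geometric handicaps}

Figure~\ref{fig:strat} defines the strategy behind all our upper bounds. It does
not estimate $L$. Its parameter $\gamma$ is, up to a constant, the competitive
ratio it aims at. The arms are listed in the farthest-point order of~\cite{Gon85},
and the closer an arm is to its predecessors, the larger its handicap.

\begin{figure}[t]
\rule{\linewidth}{.5pt}
{\small
\emph{Parameters}: the horizon $T$ and a number $\gamma \geq 2$.
\medskip

\emph{Before the first round}:
\begin{enumerate}
\item Pick any $x_1 \in \cX$ and set $e_1 = +\infty$. For $k \geq 2$, let $x_k$ be
a point farthest from $\{x_1,\ldots,x_{k-1}\}$ and let $e_k$ be its distance to
this set. If $\cX$ is finite, stop when all its points are listed.
\item Set $n_k = \gamma^2 N(e_k/\gamma)$. Call $x_k$ \emph{active} if
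$n_k \leq T$, and in that case give it the handicap $h_k = \sqrt{n_k/T}$.
\end{enumerate}

\emph{At each round}: pull an active arm with the largest index~\eqref{eq:index},
or $x_1$ if no arm is active.
}

\rule{\linewidth}{.5pt}
\caption{\label{fig:strat} The strategy with geometric handicaps.}
\end{figure}

The sequence $(e_k)$ is nonincreasing, and $x_1,\ldots,x_k$ are at mutual
distances at least $e_k$. Therefore
\begin{equation}
\label{eq:count}
k \leq N(r) \ \mbox{ whenever } 0 < r < e_k\,,
\qquad \mbox{and in particular} \quad n_k \geq \gamma^2 k\,.
\end{equation}
So finitely many arms are active. By construction, $\{ x_k : e_k > r \}$ is an
$r$--net for each $r > 0$. The cost of exploration on $\cF_\omega$ is measured by
\[
S(\omega) = \sum_{k \,:\, n_k \leq T}
\min \left\{ \sqrt{\frac{T}{n_k}}, \ \frac{D_\omega T}{n_k} \right\}.
\]

\begin{lemma}
\label{lm:crit}
Assume that $S(\omega) \leq \gamma \, \Phi_T(\omega,s)$ for all moduli $\omega$
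and all $0 < s < 1/\gamma$. Then the strategy of Figure~\ref{fig:strat} satisfies
\begin{equation}
\label{eq:crit}
\sup_{\cF_\omega} \oR_T \leq 12 \, \gamma \, \Phi_T(\omega,s)
\qquad \mbox{for all $\omega$ and all } s \in (0,1]\,.
\end{equation}
Consequently, $\GA_T \leq 1536 \, \gamma$.
\end{lemma}

\begin{proof}
If $s \geq 1/\gamma$, then $\oR_T \leq DT \leq \gamma T \omega(s)$. If
$\gamma^2 N(s) > T$, then $\oR_T \leq T \leq \gamma \sqrt{T N(s)}$. In the
remaining case, choose $x_i$ with $e_i > \gamma s$ at distance at most $\gamma s$
from a maximizer of $f$. Then
$f^\star - f(x_i) \leq \omega(\gamma s) \leq \gamma \, \omega(s)$. Also
$n_i \leq \gamma^2 N(s) \leq T$, so $x_i$ is active. Lemma~\ref{lm:index} gives
\[
\oR_T \leq \gamma T \omega(s) + 3 \gamma \sqrt{T N(s)} + 9 \, S(\omega)\,,
\]
which proves~\eqref{eq:crit}. Together with $\oR_T \leq DT$, this shows that
$\oR_T \leq 12 \, \gamma \, \varphi_T(\omega)$, and we conclude by
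Theorem~\ref{th:known}.
\qed
\end{proof}

\subsection{The price on an arbitrary compact space}

We can now compare the two prices with $G_T$.

\begin{theorem}
\label{th:general}
For every compact metric space of diameter $1$ and every $T \geq 1$,
\[
\frac{G_T}{200} \leq \GL_T \leq \GA_T \leq
3072 \, \min \Bigl\{ G_T \sqrt{\log_2(2T)}, \ G_T^{\,7} \Bigr\}.
\]
\end{theorem}

The first upper bound is the useful one when the price is large. The second one
involves $T$ only through $G_T$. It shows that, along any family of spaces and
horizons, the three quantities $G_T$, $\GL_T$ and $\GA_T$ are bounded or unbounded
together.

\begin{proof}
If $g > 200 \, \GL_T$, some strategy is $(g/200)$--competitive on all the classes
$\cF_L$, so $g$ is affordable by Corollary~\ref{cor:two}. This proves the lower
bound.

For the upper bounds, let $g$ be affordable. We check the assumption of
Lemma~\ref{lm:crit} for two values of $\gamma$; the theorem follows by letting $g$
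decrease to $G_T$. In each case we fix $\omega$ and $s < 1/\gamma$ and write
$\Phi = \Phi_T(\omega,s)$. Recall that $DTs + \sqrt{T N(s)} \leq \Phi$.
\smallskip

\noindent
\emph{First choice: $\gamma = \lambda g$ with $\lambda = 2\sqrt{\log_2(2T)}$.}
Put $m_k = N(e_k/\gamma) = n_k/\gamma^2$. For an active arm with $k \geq 2$, we
have $g^2 m_k \leq T$ and $g e_k/\gamma < e_k$. We use~\eqref{eq:count}, and then
\eqref{eq:aff} with the pair $(e_k/\gamma, \, s)$ in place of $(s,u)$, to get
\[
k \leq N(g e_k/\gamma) \leq g^3 s \, m_k + g^2 \sqrt{m_k N(s)}\,.
\]
The resulting bound on $k$ also holds for $k = 1$. Hence the number of active arms
with $2^j \leq m_k < 2^{j+1}$ is at most
$2 \bigl( g^3 s \, 2^j + g^2 \sqrt{2^j N(s)} \bigr)$. The term of $S(\omega)$
attached to each of them is bounded both by $DT 2^{-j}/\gamma^2$ and by
$\sqrt{T 2^{-j}}/\gamma$. Together they contribute at most
\[
\frac{2g^3}{\gamma^2} \, DTs + \frac{2g^2}{\gamma} \sqrt{T N(s)}
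\leq \frac{2g}{\lambda} \, \Phi\,.
\]
At most $\log_2(2T) = \lambda^2/4$ values of $j$ occur, so
$S(\omega) \leq \gamma \, \Phi$.
\smallskip

\noindent
\emph{Second choice: $\gamma = g^7$.}
We use the notation of Lemma~\ref{lm:growth}. Level $0$ consists of $x_1$, and
level $j \geq 1$ consists of the arms with $g^{-j} < e_k \leq g^{-j+1}$. By
\eqref{eq:count}, an arm $x_k$ of level $j$ has $k \leq N_j$.

If $j < j_0$, then $\min \{ 1/s, \, N_j/N(s) \} \leq W_j < \gamma < 1/s$, and so
$N_j < \gamma N(s)$. Since $n_k \geq \gamma^2 k$, all these levels together
contribute to $S(\omega)$ at most
\[
\sum_{k \leq \gamma N(s)} \frac{1}{\gamma} \sqrt{\frac{T}{k}}
\leq 2 \sqrt{\frac{T N(s)}{\gamma}} \leq \Phi\,.
\]

Now let $x_k$ be an active arm of level $j \geq j_0$. As
$e_k/\gamma \leq g^{-j-2}$, we have $T \geq n_k \geq g^{14} N_{j+2}$. So
Lemma~\ref{lm:growth} applies to $j$ and to $j+1$, and gives
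$n_k \geq W_j^2 N_j$. Level $j$ therefore contributes at most
\[
\min \left\{ \frac{\sqrt{T N_j}}{W_j}, \ \frac{DT}{W_j^2} \right\}.
\]
By the definition of $W_j$, either $N_j \leq W_j N(s)$ or $1/W_j \leq s$. In both
cases this minimum is at most $\Phi/\sqrt{W_j}$, which is at most
$2^{-(j-j_0)/4} \, \Phi$ by Lemma~\ref{lm:growth}. The sum of these bounds over
$j \geq j_0$ is less than $7 \, \Phi$. Thus
$S(\omega) \leq 8 \, \Phi \leq \gamma \, \Phi$.
\qed
\end{proof}

\subsection{The spaces on which adaptation is free}

Our main result shows that a very strong and a very weak form of adaptation are
available on the same spaces.

\begin{theorem}
\label{th:main}
For a compact metric space $\cX$ of diameter $1$, the following statements are
equivalent.
\begin{enumerate}
\item[(i)] There are a constant $C$ and a strategy, not depending on $T$, that is
$C$--competitive on $\cF_\omega$ for all moduli $\omega$ and at all horizons.
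\item[(ii)] The sequence $(\GL_T)_{T \geq 1}$ is bounded.
\item[(iii)] There is a constant $C$ such that, for all $T \geq 1$ and $L \geq 1$,
some strategy depending on $T$ and $L$ is $C$--competitive at horizon $T$ on both
$\cF_1$ and $\cF_L$.
\item[(iv)] Either $\cX$ is finite, or there is $c \in (0,1)$ such that
$N(cr) \geq N(r)/r$ for all $r \in (0,1]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Iterating~\eqref{eq:cond} gives $N(c^j) \geq c^{-j(j-1)/2}$, so $\ln N(r)$ is at
least of order $\ln^2(1/r)$. By Theorem~\ref{th:known}, $V_T(1)$ is then
$T^{1-o(1)}$, although it is $o(T)$. Adaptation is thus never free on an infinite
space whose minimax regret is $O(T^\beta)$ for some $\beta < 1$.

Fast growth is not sufficient, however. Take the product of the sets
$\{1,\ldots,K_i\}$, $i \geq 1$, where two sequences are at distance $1/i!$ if they
first differ at coordinate $i$. Then $N$ is constant on each interval
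$\bigl[ 1/(i+1)!, \, 1/i! \bigr)$, so \eqref{eq:cond} fails however large the
integers $K_i \geq 2$ are.
\end{remark}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii).
\smallskip

\noindent
\emph{(iii) implies (iv).}
Let $g \geq \max\{2, \, 200\,C\}$ be an integer. Given $s < 1/g$, we apply
Corollary~\ref{cor:two} at the horizon $T = g^2 N(s)$. There $a = 1$, and the two
classes are $\cF_1$ and $\cF_{1/(gs)}$. So \eqref{eq:aff} holds for all
$s,u \in (0,1]$, and $g$ is affordable at every horizon.

Assume that $\cX$ is infinite. Then $N_j \to \infty$, so $\lim_j W_j \geq 1/u$ for
every $u \in (0,1]$, and $j_0$ is finite. By Lemma~\ref{lm:growth}, for all large
$j$,
\[
N_{j+1} \geq g^{(j-j_0)/2 - 6} N_j \geq g^{j/3} N_j\,,
\qquad \mbox{and hence} \qquad N_{j+3} \geq g^j N_j\,.
\]
For $r$ at most some $r_0 \in (0,1)$, the integer $j$ with
$g^{-j} \leq r < g^{-j+1}$ is large enough for this to hold, and
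\[
N(g^{-4} r) \geq N_{j+3} \geq g^j N_j \geq N(r)/r\,.
\]
Finally, choose $c \leq g^{-4}$ so small that $N(c) \geq N(r_0)/r_0$. For
$r \in [r_0,1]$ we then have $N(cr) \geq N(c) \geq N(r)/r$. Thus \eqref{eq:cond}
holds on all of $(0,1]$.
\smallskip

\noindent
\emph{(iv) implies (i).}
We first find a number $g$ that is affordable at every horizon. If $\cX$ is
finite, then $N(gs) \leq \sqrt{|\cX| \, N(s)}$, so $g = \max \{ 2, |\cX|^{1/4} \}$
is suitable. Under~\eqref{eq:cond}, take $g = \max\{2,1/c\}$ and let $s < 1/g$. If
$u \geq s$, then \eqref{eq:cond} with $r = gs$ gives
$N(gs) \leq gs \, N(cgs) \leq g u \, N(s)$. If $u < s$, then
$N(gs) \leq N(s) \leq \sqrt{N(s) N(u)}$. In both cases \eqref{eq:aff} holds.

By the proof of Theorem~\ref{th:general}, the bound~\eqref{eq:crit} holds at every
horizon with the same $\gamma = g^7$. We run the strategy afresh on epochs of
lengths $1,2,4,\ldots$ The epochs started by round $T$ have lengths $2^i \leq T$,
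and cutting an epoch short cannot increase its regret. So, for all $\omega$ and
$s$,
\[
\sup_{\cF_\omega} \oR_T
\leq 12 \, \gamma \sum_{i \,:\, 2^i \leq T} \Phi_{2^i}(\omega,s)
\leq 48 \, \gamma \, \Phi_T(\omega,s)\,.
\]
With $\oR_T \leq DT$ and Theorem~\ref{th:known}, this gives (i).
\qed
\end{proof}

As the proof shows, on an infinite space it is enough to check~\eqref{eq:cond} for
small $r$. The condition therefore holds whenever $\ln N(r)$ lies between two
positive multiples of $r^{-p}$ for small $r$, with $p > 0$. This is the case, with
$p = 1$, when the arms are the $1$--Lipschitz functions from $[0,1]$ to $[0,1]$
under the supremum norm~\cite{KT59}. The threshold itself can be seen on
infinite-dimensional versions of the cube of~\cite{BSY11}.

\begin{corollary}
\label{cor:brick}
Let $1 = \sigma_0 \geq \sigma_1 \geq \cdots$ be positive numbers tending to $0$,
and let $\cX = \prod_{i \geq 0} [0,\sigma_i]$ with the supremum norm. The
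statements of Theorem~\ref{th:main} hold if and only if there is
$\beta \in (0,1)$ such that $\sigma_i \geq \beta^i$ for all $i$.
\end{corollary}

\begin{proof}
The interval $[0,\sigma_i]$ contains $\lceil \sigma_i/r \rceil$ points that are
$r$--separated, and it is covered by as many intervals of length $r$. Taking
products gives $N(r) = \prod_i \lceil \sigma_i/r \rceil$. Let $q(r)$ be the number
of indices $i$ with $\sigma_i > r$. We have
$\lceil 3y \rceil \geq 2 \lceil y \rceil$ for $y > 1$, and
$\lceil my \rceil \leq m \lceil y \rceil$ for $y > 0$ and integers $m \geq 1$.
Hence
\[
N(r/3) \geq 2^{q(r)} N(r)
\qquad \mbox{and} \qquad
N(r/m) \leq m^{q(r/m)} N(r)\,.
\]
If $\sigma_i \geq \beta^i$ for all $i$, then $q(r) \geq \ln(1/r)/\ln(1/\beta)$.
Applying the first inequality $p = \lceil \log_2(1/\beta) \rceil$ times gives
\eqref{eq:cond} with $c = 3^{-p}$. Conversely, if \eqref{eq:cond} holds, we may
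take $c = 1/m$ with an integer $m \geq 2$. The second inequality with
$r = m^{-i-1}$ then gives $q(m^{-i-2}) \geq i+1$. So
$\sigma_i > m^{-i-2} \geq m^{-3i}$ for all $i \geq 1$.
\qed
\end{proof}

\subsection{Finite-dimensional spaces and the worst spaces}

In the following cases, a direct bound on $S(\omega)$ removes the logarithmic
factor of Theorem~\ref{th:general}.

\begin{theorem}
\label{th:rates}
All spaces below are compact and have diameter $1$.
\begin{enumerate}
\item[(a)] Assume that $(br)^{-d} \leq N(r) \leq (b/r)^d$ for all $r \in (0,1]$,
for some real numbers $d > 0$ and $b \geq 2$. Then, for all $T \geq 1$,
\[
\frac{T^{1/((d+2)(d+3))}}{200 \, b^2} \leq \GL_T \leq \GA_T
\leq 3072 \, b^2 \, T^{1/((d+2)(d+3))}\,.
\]
\item[(b)] Every space satisfies $\GA_T \leq 3072 \, T^{1/6}$ for all $T \geq 1$.
For each $T \geq 2$, some finite space satisfies $\GL_T \geq T^{1/6}/400$.
\item[(c)] On the subset $\{0\} \cup \{ 2^{-i} : i \geq 0 \}$ of the line,
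$\GL_T \geq c_0 \, (T/\ln T)^{1/6}$ for some $c_0 > 0$ and all large $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
On $[0,1]^d$ with the supremum norm, $N(r) = \lceil 1/r \rceil^d$. So (a) applies
with $b = 2$ in every dimension. It gives, up to universal constants, the cost of
asking for the guarantee of~\cite{BSY11} on the whole of each class $\cF_L$.
\end{remark}

\begin{proof}
For the upper bounds we check the assumption of Lemma~\ref{lm:crit}. For the lower
bounds we bound every affordable $g$ from below and apply
Theorem~\ref{th:general}.
\smallskip

\noindent
\emph{(a), upper bound.}
Let $\theta = T^{1/((d+2)(d+3))}$, $\gamma = 2b^2\theta$ and
$A = (2\theta)^{d+2}$. For $k \geq 2$, \eqref{eq:count} gives $k \leq (b/e_k)^d$,
so that
\[
n_k \geq \gamma^2 \bigl( \gamma/(b e_k) \bigr)^d
\geq \gamma^2 (\gamma/b^2)^d \, k \geq A k\,.
\]
We bound the term $k = 1$ of $S(\omega)$ by $\sqrt{T}$. In each other term we
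replace the minimum by the geometric mean with weights $2/(d+2)$ and $d/(d+2)$.
This gives
\[
S(\omega)
\leq \sqrt{T} + D^{d/(d+2)} \sum_{k \leq T/A}
\left( \frac{T}{Ak} \right)^{\!(d+1)/(d+2)}
\leq \sqrt{T} + (d+2) \, D^{d/(d+2)} \, \frac{T}{A}\,.
\]
Here $T/A = 2^{-(d+2)} \, \theta \, T^{(d+1)/(d+2)}$ and $d+2 \leq 2^{d+2}$. With
the same weights,
\[
\Phi_T(\omega,s) \geq \max \Bigl\{ \sqrt{T} \, (bs)^{-d/2}, \ DTs \Bigr\}
\geq (D/b)^{d/(d+2)} \, T^{(d+1)/(d+2)}\,.
\]
Hence
$S(\omega) \leq (1 + b\theta) \, \Phi_T(\omega,s) \leq \gamma \, \Phi_T(\omega,s)$.
\smallskip

\noindent
\emph{(a), lower bound.}
We show that an affordable $g$ is at least $\theta/b^2$. We may assume that
$gb \leq \theta$. Then $s = b \, (g^2/T)^{1/d}$ and $u = b \, T^{-1/(d+2)}$ are at
most $1$. They satisfy
\[
N(s) \leq T/g^2, \qquad N(u) \leq T^{d/(d+2)}, \qquad
N(gs) \geq (b^2 g)^{-d} \, T/g^2\,,
\]
where the last bound is also valid when $gs > 1$. Inequality~\eqref{eq:aff} yields
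\[
(b^2 g)^{-d} \, T/g^2 \leq (b+1) \, g \, T^{(d+1)/(d+2)}\,,
\]
that is, $\theta^{d+3} \leq (b+1) \, b^{2d} g^{d+3}$. The right-hand side is at
most $(b^2 g)^{d+3}$.
\smallskip

\noindent
\emph{(b).}
With $\gamma = 2 \, T^{1/6}$, \eqref{eq:count} gives
\[
S(\omega) \leq \sum_{k \leq T/\gamma^2} \frac{1}{\gamma} \sqrt{\frac{T}{k}}
\leq \frac{2T}{\gamma^2} \leq \gamma \sqrt{T} \leq \gamma \, \Phi_T(\omega,s)\,.
\]
For the lower bound, take $K = \lceil T^{2/3} \rceil$ points. One of them is at
distance $1$ from the others, which are at mutual distances $1/T$. Then
$N(1/T) = 2$, and $N(r) = K$ for $r < 1/T$. Let $g$ be affordable. Either
$g^2 K > T$, or \eqref{eq:aff} applies with $s < 1/(gT)$ and $u = 1/T$ and gives
$K \leq g + g^2 \sqrt{2K} \leq 3 g^2 \sqrt{K}$. In both cases
$g \geq T^{1/6}/2$.
\smallskip

\noindent
\emph{(c).}
Here $N(2^{-m}) = m+1$ for all integers $m \geq 0$. Let $g$ be affordable; we may
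assume that $g \leq T^{1/6}$. Take $s = 2^{-m}$ with
$m + 1 = \lfloor T/g^2 \rfloor$, and $u = 1/T$. Then $N(u) \leq \log_2 T + 2$ and,
for large $T$,
\[
N(gs) \geq m + 1 - \lceil \log_2 g \rceil \geq T/(2g^2)\,.
\]
Inequality~\eqref{eq:aff} gives
$T/(2g^2) \leq g + g \sqrt{T (\log_2 T + 2)}$. So $g^3$ is at least a constant
multiple of $\sqrt{T/\ln T}$.
\qed
\end{proof}

\appendix

\section{Proof of Theorem~\ref{th:known}}
\label{sec:app}

\begin{proof}
On $K$ arms with rewards in $[0,1]$, the INF strategy has expected regret at most
$2\sqrt{2TK}$ \cite{AB10,ABL11}. Running it on an $s$--net of size $N(s)$ gives
$V_T(\omega) \leq T\omega(s) + 2\sqrt{2T N(s)} \leq 3 \, \Phi_T(\omega,s)$.
Together with $V_T(\omega) \leq DT$, this proves the upper bound.

For the lower bound, write $\varphi = \varphi_T(\omega)$. Since
$0 < \varphi \leq T\omega(1)$ and $\omega$ is continuous, there is $r \in (0,1)$
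with $T\omega(r) = \varphi/2$. Let $K = N(r) \geq 2$. From
$\Phi_T(\omega,r) \geq \varphi$ we get $\sqrt{TK} \geq \varphi/2$. As
$T \geq \varphi$ as well,
\[
h = \frac{1}{16} \min \Bigl\{ 1, \ \omega(r), \ \sqrt{K/T} \Bigr\}
\qquad \mbox{satisfies} \qquad hT \geq \frac{\varphi}{32}\,.
\]
Let $y_1,\ldots,y_K$ be $r$--separated, and let $U_k$ be the open ball with center
$y_k$ and radius $r/2$. These balls are disjoint. Define $f_0 = 1/2$ and
\[
f_k(x) = \frac12 + h \left( 1 - \frac{2 \, \ell(x,y_k)}{r} \right)_{\!+}.
\]
At two points at distance $t$, the values of $f_k$ differ by at most
\[
h \min \{ 1, \, 2t/r \} \leq \omega(r) \min \{ 1, \, t/r \} \leq \omega(t)\,.
\]
So the corresponding Bernoulli environments belong to $\cF_\omega$.
Lemma~\ref{lm:needle}, with $\tau \leq T$, shows that every strategy has regret at
least $hT (1 - 1/2 - 1/4) \geq \varphi/128$ on one of them.
\qed
\end{proof}

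\end{document}
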